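\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{A One-Inequality Proof of the Unique Staking Equilibrium\\ in a Model of Ethereum Proof-of-Stake}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Wang model Ethereum staking as a game with square-root issuance, proportional rewards, and convex linear-quadratic costs. For a fixed set of validators, each staking in a compact positive interval, they prove that exactly one total stake clears the market and that the game has exactly one Nash equilibrium.

We give a short, self-contained proof of this theorem under the same assumptions. The intermediate value theorem supplies a clearing profile. The sum of the validators' gains from unilaterally switching to their clearing stakes is strictly convex, and its tangent plane shows that it is positive at every other feasible profile. This one inequality gives existence of the equilibrium, its uniqueness, and uniqueness of the clearing total. The proof needs no best-response characterization, no second derivative, no monotonicity of demand, and no comparison of two equilibria.
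\end{abstract}

{\small\noindent\textbf{Keywords:} Proof-of-stake, Proportional allocation, Equilibrium uniqueness\par}

\section{Introduction}

A Proof-of-Stake protocol buys its security by paying validators to lock up funds. In Ethereum, total issuance grows like the square root of total effective stake, and expected rewards are divided in proportion to stake. An activation threshold and a maximum effective balance limit what each validator identity can commit. To compare such rules, a designer needs each rule to determine a single staking outcome.

The main theorem of \citet[Theorem~1]{zhang2026} provides this guarantee when participation and identity counts are fixed. Their analysis of identity restructuring and their simulations both rest on it. The proof characterizes best responses through concavity and optimality conditions, converts them into demand shares, and then shows, by cases on the binding constraint, that aggregate demand equals one only once.

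\paragraph{Our contribution.}
We prove the theorem from one inequality. Take any stake profile $\mathbf q$ that clears the market. At another feasible profile, ask each validator what it would gain by switching, alone, to its stake in $\mathbf q$. We show that \emph{these gains have a positive sum}. Some validator therefore wants to switch, so no other profile is an equilibrium. If just one validator has left $\mathbf q$, the sum is that validator's gain from returning, so $\mathbf q$ is an equilibrium.

The paper contains the following results:
\begin{itemize}
\item A complete proof of the theorem for heterogeneous validators and arbitrary compact positive stake intervals, which is the most general form that Zhang and Wang establish.
\item As a by-product, uniqueness among mixed and coarse correlated equilibria of the same fixed-participation game.
\end{itemize}

\noindent\textbf{Paper structure.}
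Section~\ref{sec:model} states the model. Section~\ref{sec:static} contains the theorem and its entire proof. Section~\ref{sec:dynamic} recovers the consequences for identity restructuring, and Section~\ref{sec:discussion} discusses what the proof saves. The appendices compare it with earlier arguments and prove the corollaries.

\subsection{Related Work}

Reducing an equilibrium problem to one equation in the aggregate is a classical method for oligopolies \citep{szidarovszky1977}, divisible-resource auctions \citep{maheswaran2003}, and contests \citep{cornes2005}. Uniqueness then comes from the monotonicity of individual quantities or shares. \citet{zhang2026} follow this route. We keep their clearing equation and their use of the intermediate value theorem, and replace the rest.

The staking game is also a Cournot oligopoly with concave industry revenue and convex costs. \citet{murphy1982} prove uniqueness for such markets, and \citet{vonmouche2015} give a simple proof and extend the result to capacity constraints. Our argument has no separate uniqueness step, since the inequality that verifies the equilibrium also excludes all others.

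The convexity we use has a long history. \citet{goodman1980} combines a concave total payoff with payoffs that are convex in opponents' actions to verify the uniqueness condition of \citet{rosen1965}. Such games are studied as socially concave games by \citet{evendar2009}, \citet{hart2015}, and \citet{ghosh2026}. \citet{hwang2020} derive uniqueness in contests from strict convexity of the total best-response gain. Our sum of gains is the function of \citet{nikaido1955} with the deviations held fixed, and testing a candidate at all other points is in the spirit of \citet{minty1962}.

The closest work is \citet[Sections~3 and~4]{sandomirskiy2026}. In their terms, our inequality says that the staking game is strategically equivalent to an enforcement game. They show that this property makes the distinguished profile a strict Nash equilibrium and the only coarse correlated equilibrium, and they apply it to contests. The criterion and these implications are therefore not ours. For strictly socially concave games, they derive the criterion from an equilibrium supplied by Rosen's existence theorem. We reverse the order: a tangent plane proves the inequality at a clearing profile not yet known to be an equilibrium, so existence becomes one of its conclusions. Appendix~\ref{app:comparison} gives a step-by-step comparison.

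\section{Preliminaries and Model}\label{sec:model}

\subsection{Preliminaries}

Besides the intermediate value theorem, the proof uses two elementary facts. First, a differentiable strictly convex function lies strictly above each of its tangent planes, except at the point of contact. Second, let $\proj_{[a,b]}(u)=\max\{a,\min\{u,b\}\}$. If $q=\proj_{[a,b]}(u)$, then
\begin{equation}\label{eq:projection}
 (q-u)(y-q)\ge0\qquad\text{for all }y\in[a,b],
\end{equation}
because $q$ lies between $u$ and $y$.

\subsection{Model}

We use the model of \citet{zhang2026}. Fix a finite nonempty set $A$ of active validators and a reward coefficient $\alpha>0$. Validator $i$ has cost coefficients $c_i>0$ and $\kappa_i\ge0$ and stake bounds $0<a_i\le b_i<\infty$. With one identity per validator, $a_i$ is the activation threshold $\underline r$ and $b_i$ is the budget $B_i$. For a profile $\mathbf Q=(Q_i)_{i\in A}$, write $Q=\sum_iQ_i$ and $Q_{-i}=Q-Q_i$. All sums run over $A$.

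\begin{definition}[Staking game]
Each validator $i\in A$ chooses $Q_i\in[a_i,b_i]$ and receives
\[
 V_i(Q_i;Q_{-i})=\frac{\alpha Q_i}{\sqrt{Q_i+Q_{-i}}}-C_i(Q_i),
 \qquad C_i(y)=c_iy+\frac{\kappa_i}{2}y^2.
\]
A feasible profile is a Nash equilibrium if no validator can raise its payoff by a feasible change of its own stake.
\end{definition}

\begin{definition}[Clearing total]
For $z>0$, let $p(z)=\alpha/\sqrt z$ and
\[
 u_i(z)=z\,\frac{p(z)-c_i}{p(z)/2+\kappa_iz},\qquad
 d_i(z)=\frac1z\proj_{[a_i,b_i]}\bigl(u_i(z)\bigr),\qquad
 D_A(z)=\sum_id_i(z).
\]
A clearing total is a solution $z>0$ of $D_A(z)=1$.
\end{definition}

The functions $d_i$ are the demand shares of Zhang and Wang. We use only their defining formula and assume no connection between them and the game.

\section{Static Setting}\label{sec:static}

\subsection{Equilibrium Characterization}

\begin{theorem}[Existence and uniqueness; \citealp{zhang2026}]\label{thm:main}
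In the model of Section~\ref{sec:model}, there is exactly one clearing total $Q_A>0$. The staking game has exactly one Nash equilibrium, in which validator $i$ stakes $Q_A\,d_i(Q_A)$.
\end{theorem}

\begin{proof}
The continuous function $z\mapsto zD_A(z)$ maps $[\sum_ia_i,\sum_ib_i]$ into itself, so a clearing total exists by the intermediate value theorem. Let $z$ be any clearing total, and put $q_i=\proj_{[a_i,b_i]}(u_i(z))$. The profile $\mathbf q$ is feasible and has total $z$.

For $\mathbf Q\in(0,\infty)^A$, add up the gains from switching unilaterally to $\mathbf q$:
\begin{align}
 F(\mathbf Q)
 &=\sum_i\bigl[V_i(q_i;Q_{-i})-V_i(Q_i;Q_{-i})\bigr]\label{eq:gains}\\
 &=\sum_i\frac{\alpha q_i}{\sqrt{q_i+Q_{-i}}}-\alpha\sqrt Q
   +\sum_i\bigl[C_i(Q_i)-C_i(q_i)\bigr].\notag
\end{align}
This function is strictly convex. Indeed, the cost terms are convex, and the other terms are strictly convex functions of the linear forms $Q_{-i}$ and $Q$, which together determine $\mathbf Q$.

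When only validator $i$ leaves $\mathbf q$, every other summand of \eqref{eq:gains} is zero, so
\begin{equation}\label{eq:unilateral}
 F(y,\mathbf q_{-i})=V_i(q_i;z-q_i)-V_i(y;z-q_i).
\end{equation}
Hence $F(\mathbf q)=0$ and
\[
 \partial_iF(\mathbf q)
 =c_i+\kappa_iq_i-p(z)\Bigl(1-\frac{q_i}{2z}\Bigr)
 =\Bigl(\frac{p(z)}{2z}+\kappa_i\Bigr)\bigl(q_i-u_i(z)\bigr).
\]
The tangent plane at $\mathbf q$ and \eqref{eq:projection} now give
\begin{equation}\label{eq:key}
 F(\mathbf Q)>\sum_i\partial_iF(\mathbf q)\,(Q_i-q_i)\ge0
 \qquad\text{for every feasible }\mathbf Q\ne\mathbf q.
\end{equation}

By \eqref{eq:key} and \eqref{eq:unilateral}, every unilateral deviation from $\mathbf q$ loses, so $\mathbf q$ is a Nash equilibrium. By \eqref{eq:key} and \eqref{eq:gains}, at every other feasible profile some validator $i$ gains by switching to $q_i$, so there is no other equilibrium. Finally, the arbitrary clearing total $z$ equals the total stake of this sole equilibrium, so it is unique too.
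\end{proof}

The argument covers a single validator, linear costs, binding bounds, and intervals with $a_i=b_i$ without separate cases. It places no restriction on validators' shares.

\subsection{Randomized and Correlated Staking}

A Borel probability distribution on feasible profiles is a \emph{coarse correlated equilibrium} \citep{moulin1978} if
\begin{equation}\label{eq:cce}
 \mathbb E\,V_i(y;Q_{-i})\le\mathbb E\,V_i(Q_i;Q_{-i})
 \qquad\text{for all }i\in A\text{ and }y\in[a_i,b_i].
\end{equation}
Every mixed Nash equilibrium and every correlated equilibrium satisfies this condition.

\begin{corollary}[Uniqueness under randomization]\label{cor:cce}
The only coarse correlated equilibrium of the staking game is the point mass at the equilibrium of Theorem~\ref{thm:main}.
\end{corollary}

This follows by taking expectations in \eqref{eq:key}, as in \citet{sandomirskiy2026}. The proof is in Appendix~\ref{app:cce}.

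\section{Dynamic Setting}\label{sec:dynamic}

Zhang and Wang also let validators choose how many identities to operate. Fix finitely many validators with budgets $B_i\in(0,\infty)$, a threshold $\underline r>0$, and a cap $\bar r\in[\underline r,\infty]$. Each validator first chooses a count $L_i\in\{0,\ldots,\lfloor B_i/\underline r\rfloor\}$. After observing all counts, it stakes between $\underline r$ and $\bar r$ on each identity, with total $Q_i\le B_i$. Its payoff is $V_i(Q_i;Q_{-i})$ if $L_i>0$ and zero otherwise.

\begin{corollary}[Quantity reset and restructuring; \citealp{zhang2026}]\label{cor:reset}
Every count profile determines unique equilibrium validator totals and payoffs. The resulting game in counts has a mixed Nash equilibrium. Every such equilibrium extends to a subgame-perfect equilibrium and gives each validator a nonnegative expected payoff.
\end{corollary}

The deduction from Theorem~\ref{thm:main} is theirs. Appendix~\ref{app:reset} includes it to show that it needs none of the steps we have removed.

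\section{Discussion}\label{sec:discussion}

A demand-share proof establishes two structural properties. Concavity of each payoff turns a clearing profile into an equilibrium, and monotonicity of demand excludes a second clearing total. It must also prove that every equilibrium clears the market. Here the convexity of $F$, which can be read from its formula, replaces all three steps. Only one derivative is computed, at one profile, and the stake bounds require no case analysis.

The simplification lies in the number of separate arguments. Appendix~\ref{app:comparison} notes that the demand-share proof can itself be written more briefly than in the original, and against that version the saving in lines is modest. Our proof also does not show that individual demand shares decrease. That property is not part of the theorem, although it remains useful for comparative statics.

\appendix

\section{Comparison with Earlier Proofs}\label{app:comparison}

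\paragraph{Demand shares.}
The argument in Appendix~C of \citet{zhang2026} can be shortened. The share $d_i(z)$ is positive and is the median of $a_i/z$, $u_i(z)/z$, and $b_i/z$. Each of these strictly decreases wherever it is positive, so $d_i$ strictly decreases. This is the simplest earlier route to the full theorem that we know. Table~\ref{tab:comparison} compares it with ours. Both compute the same first derivative.

\begin{table}[htbp]
\centering
\caption{Steps needed for Theorem~\ref{thm:main}.}
\label{tab:comparison}
\small
\begin{tabular}{p{.29\linewidth}p{.35\linewidth}p{.26\linewidth}}
\toprule
Claim & Shortened demand-share proof & Section~\ref{sec:static}\\
\midrule
A clearing total exists & Intermediate value theorem & Same\\
It yields an equilibrium & Own-stake concavity and sufficiency of the optimality conditions & Inequality~\eqref{eq:key}\\
Every equilibrium clears & Necessity of the optimality conditions & Not needed\\
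Uniqueness & Strict monotonicity of the projected shares & Inequality~\eqref{eq:key} again\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Cournot uniqueness.}
A uniqueness theorem for concave industry revenue \citep{murphy1982,vonmouche2015} addresses the last two rows of the table. However short its proof, Theorem~\ref{thm:main} still requires an argument linking the clearing equation to the game. Our whole proof does the work of the first two rows, and uniqueness then takes one more sentence. This comparison concerns the steps required, not the length of those texts.

\paragraph{Social concavity.}
The general route in \citet{sandomirskiy2026} starts from the existence theorem of \citet{rosen1965}, which rests on Kakutani's fixed-point theorem. It too must be supplemented by a link to the clearing equation. In addition, the total payoff $\alpha\sqrt Q-\sum_iC_i(Q_i)$ is affine along transfers of stake between two validators with $\kappa_i=0$, so it need not be strictly concave. The function $F$ remains strictly convex in that case because of its terms in $Q_{-i}$.

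\section{Proofs in Sections~\ref{sec:static} and~\ref{sec:dynamic}}

\subsection{Proof of Corollary~\ref{cor:cce}}\label{app:cce}

\begin{proof}
Let $\mathbf q$ and $F$ be as in the proof of Theorem~\ref{thm:main}. The point mass at $\mathbf q$ satisfies \eqref{eq:cce} because $\mathbf q$ is a Nash equilibrium. Conversely, take any distribution satisfying \eqref{eq:cce}. Payoffs are continuous on the compact feasible set, so all expectations are finite. Setting $y=q_i$ and summing over $i$ gives $\mathbb E\,F(\mathbf Q)\le0$. Since $F(\mathbf q)=0$, inequality~\eqref{eq:key} forces $\mathbf Q=\mathbf q$ almost surely.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:reset}}\label{app:reset}

\begin{proof}
If all counts are zero, so are all totals and payoffs. Otherwise let $A=\{i:L_i>0\}$, $a_i=L_i\underline r$, and $b_i=\min\{B_i,L_i\bar r\}$, so that $0<a_i\le b_i<\infty$ on $A$. Every feasible total of validator $i$ lies in $[a_i,b_i]$, and equal division among its identities attains every point of this interval. Payoffs depend only on totals, so Theorem~\ref{thm:main} gives the first claim.

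These continuation payoffs define a finite game in counts, and every finite game has a mixed Nash equilibrium \citep{nash1951}. Any such equilibrium becomes subgame perfect when each count profile is followed by its equilibrium totals, divided equally among identities. The count $L_i=0$ always pays zero, so each validator's expected equilibrium payoff is at least zero.
\end{proof}

\end{document}
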